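\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sparse Fast Fourier Transform for Exactly $K$-Sparse Signals by Downsampling and Skip Search: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fast Fourier Transform (FFT) spends $O(N\log N)$ operations on a signal of length $N$, even if only $K$ frequencies are non-zero. Hsieh, Lu, and Pei showed that, when these frequencies are placed uniformly at random, downsampling and syndrome decoding recover almost the whole spectrum at a cost nearly linear in $K$, with exponentially small failure probability. Their theorem in its general form depends on Pan's nearly optimal algorithm for the roots of an arbitrary polynomial.

In this paper, we prove the theorem without that algorithm. The roots are found by walking once around the unit circle, with a step length given by a single formula. The walk is slow only if the product of the gaps between the roots is small, and this event fits into the union bound that already controls collisions. The samples, the number of recovered frequencies, and the success probability are unchanged, and the same cost bounds hold.
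\end{abstract}

\begin{IEEEkeywords}
Downsampling, FFT, Root Finding, Sparse FFT, Syndrome Decoding.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Background and Related Work}
\IEEEPARstart{T}{he} discrete Fourier transform (DFT) of a signal of length $N$ can be computed by FFT in $O(N\log N)$ operations, for every $N$ \cite{Bluestein}. If the spectrum has only $K$ non-zero entries, the signal is said to be exactly $K$-sparse, and one asks for a cost governed by $K$.

Hassanieh \emph{et al.} \cite{HIKP} reach $O(K\log N)$ by permuting and filtering the spectrum. Pawar and Ramchandran \cite{PR} reach $O(K\log K)$ for random supports, provided that $N$ has suitable co-prime factors.

Ghazi \emph{et al.} \cite{Ghazi} and Hsieh \emph{et al.} \cite{HLP} use a single downsampling factor. This folds the spectrum into bins, and $2a_m$ time shifts determine every bin that holds at most $a_m$ non-zero frequencies. The algorithm of \cite{HLP} is called sFFT-DT. Its main guarantee \cite[Theorem~2]{HLP} bounds both the cost and the probability that many bins are lost.

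The probability estimate in \cite{HLP} is a short union bound. The difficult part is to decode the bins within the stated cost, and for this both papers rely on three outside algorithms: Berlekamp--Massey \cite{Massey} for a locator polynomial, Pan's algorithm \cite{Pan} for its roots, and a Vandermonde solver for the values. Pan's algorithm is the subject of a paper of more than thirty pages. It is avoided in \cite{HLP} only for $a_m\le4$, where the roots are given by radicals.

Li \emph{et al.} \cite{LJC} review two alternatives within sFFT-DT. Testing every candidate root, as in the Chien search \cite{Chien}, costs order $N$ in total. The matrix pencil method passes the task to an eigenvalue solver. One could also map the circle to a line and invoke a fast solver for real-rooted polynomials, such as that of Ben-Or and Tiwari \cite{BT}, but this again imports a separate root-finding theorem. Table~\ref{tab:compare} compares the ingredients of the earlier proofs with ours.

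\begin{table}[t]
\centering
\caption{Ingredients of the proofs, apart from FFT and the formulas for degree at most four.}
\label{tab:compare}
\begin{tabular}{|l||c|c|}
\hline
 & \cite{Ghazi}, \cite{HLP} & This paper\\ \hline\hline
Locator polynomial & Berlekamp--Massey (cited) & Euclid's algorithm (Lemma~\ref{lem:euclid})\\ \hline
Roots & Pan's algorithm (cited) & One iteration formula (Lemma~\ref{lem:search})\\ \hline
Values & Vandermonde solver (cited) & A residue (Lemma~\ref{lem:euclid})\\ \hline
Failure probability & Bound on collisions & One union bound for collisions and gaps (Lemma~\ref{lem:prob})\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}
We give an elementary proof of \cite[Theorem~2]{HLP} for every $a_m$, including a complete analysis of the decoder. The idea is that a worst-case root finder does more than the theorem needs. It must cope with tightly clustered roots, whereas here the roots are random and a few bins may be lost. We therefore run a plain iteration with a step limit. The estimate $e^n\ge n^n/n!$ used in \cite{HLP} can be replaced by $e^n\ge 1+n^n/n!$, and the spare $1$ pays for all bins that reach the limit.

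The tools have classical origins. Euclid's algorithm was used for decoding by Sugiyama \emph{et al.} \cite{Sugiyama}, and the residue formula is Forney's \cite{Forney}. Our iteration is Ostrowski's square-root iteration \cite{Ostrowski}, moved to the circle and rounded to the frequency grid. Skipping root-free intervals is the principle of exclusion algorithms \cite{DY}. Counting steps by integrating the reciprocal distances to the roots is the continuous amortization of Burr, Krahmer, and Yap \cite{BKY,BK}, and the separation of random roots has been used to analyze bisection \cite{EGT}. Our contribution is the step bound of Lemma~\ref{lem:search}, together with its absorption into the union bound of \cite{HLP} at no loss.

\subsection{Organization of This Paper}
Sec.~\ref{sec:main} formulates the problem, analyzes the decoder, and derives the theorem. Sec.~\ref{sec:concl} concludes. The separate results of \cite{HLP} on generally $K$-sparse signals are not treated.

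\section{sFFT-DT for Exactly $K$-Sparse Signals}\label{sec:main}
Given an integer $a_m\ge1$ and a divisor $d$ of $N$, sFFT-DT proceeds as follows.
\begin{itemize}
\item[1.] Take every $d$'th sample of the signal, at each of $2a_m$ consecutive shifts.
\item[2.] Apply FFT to these $2a_m$ short signals.
\item[3.] Decode each bin from its $2a_m$ syndromes.
\end{itemize}
Only the subroutines in Step~3 differ from those of \cite{HLP}. The output is a list of locations and values, and unlisted frequencies are declared zero.

We write $x[j]=\sum_{s=0}^{N-1}\hat x[s]e^{2\pi i sj/N}$, with time indices taken modulo $N\ge4$. The support $S$ of $\hat{\bm x}$ is a uniformly random set of $K$ frequencies, and the non-zero values are arbitrary. For a positive integer $\mu$ with $\mu K\mid N$, we set
\[
d=\frac{N}{\mu K},\qquad B=\frac Nd=\mu K,\qquad n=a_m+1 .
\]
Cost is the number of exact operations: arithmetic, comparisons, radicals, exponentials, logarithms, and rounding of numbers of size at most $N$. Exact zero tests, radicals, and logarithms are likewise used in \cite{HLP}. We make no claim about finite precision. Inside $O(\cdot)$, logarithms are taken to be at least $1$.

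\subsection{Problem Formulation}
For $0\le k<B$, \emph{bin} $k$ consists of the $d$ frequencies $k+tB$ with $0\le t<d$. Grouping frequencies by bin gives
\[
x[dj+l]=\sum_{k=0}^{B-1}e^{2\pi i kj/B}\sum_{s\equiv k\ (\mathrm{mod}\ B)}\hat x[s]e^{2\pi i sl/N}.
\]
Thus one FFT of length $B$ yields the inner sums of all bins for a given shift $l$.

Fix a bin $k$ and put $z(t)=e^{2\pi i(k+tB)/N}$. Let $T=\{t_1<\dots<t_a\}$ be the set of $t\in[0,d-1]$ with $k+tB\in S$, and put $z_j=z(t_j)$ and $p_j=\hat x[k+t_jB]\ne0$. The known inner sums are the \emph{syndromes}
\begin{equation}\label{eq:syn}
m_l=\sum_{j=1}^{a}p_jz_j^{\,l},\qquad 0\le l<2a_m .
\end{equation}
The task is to find the $t_j$ and $p_j$. Its difficulty will be measured by the gaps of $T$, through
\begin{equation}\label{eq:L}
L(T)=\sum_{j=1}^{a}\ln\frac{d}{g_j},\qquad\text{where } g_j=t_{j+1}-t_j\text{ and } t_{a+1}=d .
\end{equation}

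\subsection{Syndrome Decoding}
\noindent\textbf{Step (i): Find the locator polynomial.}
Let $M(z)=\sum_{l<2a_m}m_lz^{2a_m-1-l}$. Run the extended Euclidean algorithm on $z^{2a_m}$ and $M$, and stop at the first remainder $R$ of degree less than $a_m$ (possibly $M$ itself, or zero). This gives
\[
R=VM-Uz^{2a_m}
\]
with $U$ and $V$ co-prime. The degree of $V$ is the sum of the degrees of the quotients, which equals $2a_m$ minus the degree of the preceding remainder \cite[Ch.~3]{GG}. Hence $\deg V\le a_m$. Each quotient coefficient takes $O(a_m)$ operations, so the cost is $O(a_m(1+\deg V))$.

\begin{lemma}\label{lem:euclid}
If $a\le a_m$, then $V$ is a constant multiple of $P=\prod_j(z-z_j)$, and $p_j=U(z_j)/V'(z_j)$.
\end{lemma}
\begin{proof}
Write $\sum_jp_j/(z-z_j)=Q/P$. This fraction is in lowest terms because every $p_j\neq0$. By Eq.~\eqref{eq:syn}, $M=\sum_jp_j(z^{2a_m}-z_j^{2a_m})/(z-z_j)$, so $PM-Qz^{2a_m}$ has degree less than $a$. The right side of
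\[
z^{2a_m}(PU-QV)=V\,(PM-Qz^{2a_m})-PR
\]
therefore has degree less than $2a_m$, which forces $U/V=Q/P$. Compare denominators and residues.
\end{proof}

\noindent\textbf{Step (ii): Find the locations.}
If $a_m\le4$, solve $V=0$ by radicals and read each $t_j$ from a logarithm, as in \cite{HLP}. This takes $O(1)$ operations.

If $a_m>4$, we use the following observation. For distinct $z,w$ on the unit circle, $|z-w|^{-2}=-zw/(z-w)^2$. Hence, if all roots of a polynomial $W$ lie on that circle,
\begin{equation}\label{eq:G}
G_W(z):=z\Big(\frac{zW'(z)}{W(z)}\Big)'=\sum_{w:\,W(w)=0}\frac1{|z-w|^2}\qquad(|z|=1,\ W(z)\ne0).
\end{equation}
So $G_W(z)^{-1/2}$ is a lower bound on the distance from $z$ to the nearest root, and Horner's rule computes it in $O(\deg W)$ operations. Algorithm~\ref{alg:search} skips ahead by this distance, measured in grid units and rounded up. We call one pass of its loop a \emph{step}, and one execution of Line~4 a \emph{jump}.

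\begin{algorithm}[h]
\caption{Skip search for the roots of $V$.}\label{alg:search}
\begin{tabular}{l}
1.\quad $W=V$;\ \ $t=0$;\\
2.\quad \textbf{while} $\deg W\ge1$\\
3.\qquad \textbf{if} $W(z(t))=0$, output $t$ and divide $W$ by $z-z(t)$;\\
4.\qquad \textbf{else} increase $t$ by $h=\big\lceil\frac{d}{2\pi}\,|G_W(z(t))|^{-1/2}\big\rceil$.
\end{tabular}
\end{algorithm}

\begin{lemma}\label{lem:search}
If $a\le a_m$, the skip search outputs $T$ within $16L(T)+a\ell$ steps, where $\ell=\lceil\log_2\log_2N\rceil+2$.
\end{lemma}
\begin{proof}
Suppose that $t_1,\dots,t_{r-1}$ have been removed and $\delta=t_r-t>0$. For $j\ge r$, put $u_j=t_j-t$ and
\[
c_j=\frac d{2\pi}|z(t)-z_j|=\frac d\pi\sin\frac{\pi u_j}d ,
\]
so that $h=\lceil(\sum_{j\ge r}c_j^{-2})^{-1/2}\rceil$ by Eq.~\eqref{eq:G}. For $0\le\theta\le\pi/2$ we have $\theta\ge\sin\theta\ge\theta-\theta^3/6\ge\theta(1-\theta/\pi)$. By the symmetry $u_j\leftrightarrow d-u_j$, it follows that
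\[
c_j\le\min(u_j,\,d-u_j),\qquad \frac1{c_j}\le\frac1{u_j}+\frac1{d-u_j}.
\]
Define
\[
Y=\{t_j:j>r\}\cup\{t_j-d:j\ge r\},\qquad \sigma(t)=\sum_{y\in Y}\frac1{|y-t|}.
\]
The numbers $u_j$ and $d-u_j$ are exactly the integers $\delta$ and $|y-t|$, $y\in Y$. Since $1\le h\le\lceil\min_jc_j\rceil$ and $1/h\le\sum_j1/c_j$, we obtain
\begin{equation}\label{eq:three}
h\le\delta,\qquad h\le|y-t|\quad(y\in Y),\qquad \frac1h\le\frac1\delta+\sigma(t).
\end{equation}
By the first inequality, no root is ever skipped. Put $\varepsilon=h\sigma(t)$. Call the jump \emph{slow} if $\varepsilon>1/4$, and \emph{fast} otherwise.

\emph{Slow jumps.} By the second inequality, $\sigma\ge\sigma(t)/2$ throughout $[t,t+h]$. So a slow jump contributes at least $1/8$ to the integral of $\sigma$ along the walk. The point $t_j$ stays in $Y$ until the walk reaches $t_{j-1}$, and $t_j-d$ stays until it reaches $t_j$. The whole integral is therefore
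\[
\sum_{j=2}^a\int_0^{t_{j-1}}\frac{\mathrm{d}v}{t_j-v}+\sum_{j=1}^a\int_0^{t_j}\frac{\mathrm{d}v}{v+d-t_j}
=\sum_{j=2}^a\ln\frac{t_j}{g_{j-1}}+\sum_{j=1}^a\ln\frac d{d-t_j}\le2L(T),
\]
because $t_j\le d$ and $d-t_j\ge g_j$. Hence there are at most $16L(T)$ slow jumps.

\emph{Fast jumps.} Let primes denote values after a fast jump. The third inequality reads $\delta\le h+\varepsilon\delta$, so
\[
\delta'=\delta-h\le\varepsilon\delta\le\frac{\varepsilon h}{1-\varepsilon}.
\]
Also $h\le\varepsilon|y-t|$ for every $y\in Y$, so $\sigma'\le\sigma/(1-\varepsilon)$. Unless $t_r$ has been reached, the next jump thus has
\[
\varepsilon'\le\delta'\sigma'\le\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^2\le2\varepsilon^2 .
\]
It is again fast, and $2\varepsilon'\le(2\varepsilon)^2$. Starting from $2\varepsilon\le1/2$, the $(\ell-1)$'th fast jump towards $t_r$, if it occurs, has $\varepsilon<1/N$. It leaves $\delta'\le\varepsilon\delta<1$, that is, $\delta'=0$. Each root therefore needs at most $\ell-1$ fast jumps and one division.
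\end{proof}

We stop the search after at most
\begin{equation}\label{eq:J}
J=16\Lambda+a_m\ell\quad\text{steps, where}\quad\Lambda=2n\ln(2\mu n).
\end{equation}

\noindent\textbf{Step (iii): Find the values.}
For each location $t$ found, assign $U(z(t))/V'(z(t))$ to the frequency $k+tB$.

The bin is abandoned if the search is unfinished at the step limit, if an operation is undefined, or if $t$ would fall outside $\{0,\dots,d-1\}$. Thus a failure never affects another bin. By Lemmas~\ref{lem:euclid} and~\ref{lem:search},
\begin{equation}\label{eq:good}
\text{every bin with $a\le a_m$ and $L(T)\le\Lambda$ is recovered exactly.}
\end{equation}

\begin{lemma}\label{lem:cost}
On every exactly $K$-sparse signal, the total cost is $O(a_mB\log B)$ for $a_m\le4$ and $O(a_mB\log B+a_mK\log\log N)$ for $a_m>4$.
\end{lemma}
\begin{proof}
The FFTs cost $O(a_mB\log B)$. For $a_m\le4$, each bin adds $O(1)$.

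Let $a_m>4$. Every bin has $\deg V\le a$, either by Lemma~\ref{lem:euclid} or because $\deg V\le a_m<a$. So Steps (i) and (iii) cost $O(a_m(1+a))$, and each search step costs $O(a)$. Moreover, each search takes $O(a_m(\log B+\log\log N))$ steps. If $n\le K\ln N$, this follows from Eq.~\eqref{eq:J}, as $\mu n\le B\ln N$. If $n>K\ln N$, it follows from Lemma~\ref{lem:search}, as every bin then has $a\le K\le a_m$ and $L(T)\le K\ln N<n$. Now sum over the $B$ bins, whose values of $a$ add up to $K\le B$.
\end{proof}

\subsection{Analysis}
We first estimate the number of bins not covered by \eqref{eq:good}, and then combine the estimate with Lemma~\ref{lem:cost}.

\subsubsection{Probability of Collisions and Small Gaps}
Call a set $T\subseteq\{0,\dots,d-1\}$ an \emph{obstruction} if $|T|=n$, or if $|T|<n$ and $L(T)>\Lambda$. By \eqref{eq:good}, the occupied positions of a bin that is not recovered contain an obstruction. The only property of the random support that we use is that, for every set $A$ of frequencies,
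\begin{equation}\label{eq:incl}
\Pr[A\subseteq S]=\binom{K}{|A|}\Big/\binom{N}{|A|}\le\Big(\frac KN\Big)^{|A|}=(\mu d)^{-|A|}.
\end{equation}

\begin{lemma}\label{lem:prob}
For every positive integer $f$, the probability that at least $f$ bins are not recovered is at most $\binom Bf\big(\frac e{\mu n}\big)^{nf}$.
\end{lemma}
\begin{proof}
There are at most $d^n/n!$ obstructions of size $n$. A set of size $a$ is determined by its gaps $g_1,\dots,g_a\in[1,d]$, so
\[
\sum_{|T|=a}e^{L(T)/2}\le\Big(\sum_{g=1}^d\sqrt{d/g}\Big)^a\le(2d)^a .
\]
Since $e^{\Lambda/2}=(2\mu n)^n$, there are at most $(2d)^a(2\mu n)^{-n}$ obstructions of each size $a<n$. Using $\mu\ge1$, we get
\[
q:=\sum_{\text{obstructions }T}(\mu d)^{-|T|}
\le\frac1{\mu^n\,n!}+\frac{\sum_{a<n}2^a}{(2\mu n)^n}
\le\frac{n^n/n!+1}{(\mu n)^n}\le\Big(\frac e{\mu n}\Big)^n .
\]
Different bins are disjoint. By Eq.~\eqref{eq:incl}, a union bound over the choices of $f$ bins and of one obstruction in each gives probability at most $\binom Bfq^f$.
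\end{proof}

\subsubsection{Computational Cost and Recovery Performance}
Let $\tau\in(0,1]$. As in \cite{HLP}, the quantity $\tau K$ counts bins and is taken to be an integer.

\begin{theorem}\label{thm:main}
Let the $K$ non-zero frequencies of $\hat{\bm x}$ be placed uniformly at random, let $a_m\ge1$, and let $d=\frac N{\mu K}$. Then sFFT-DT, with the decoder above, recovers at least $\big(1-(\frac\tau\mu-\frac1{\mu K})\big)N$ frequencies with probability at least
\[
\rho=1-\left(\frac{d^{a_m}K^{a_m}e^{a_m+2}}{\tau N^{a_m}(a_m+1)^{a_m+1}}\right)^{\tau K}.
\]
Its cost is always $O(a_m\frac Nd\log\frac Nd)$ for $a_m\le4$ and $O(a_m\frac Nd\log\frac Nd+a_mK\log\log N)$ for $a_m>4$.
\end{theorem}
\begin{proof}
The cost is given by Lemma~\ref{lem:cost}. Take $f=\tau K$ in Lemma~\ref{lem:prob}. Since $\binom Bf\le(eB/f)^f=(e\mu/\tau)^f$ and $1/\mu=dK/N$, the probability of losing $f$ or more bins is at most
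\[
\left(\frac{e^{n+1}}{\tau\mu^{n-1}n^n}\right)^{\tau K}=1-\rho .
\]
Otherwise, the lost bins contain at most $(f-1)d=(\frac\tau\mu-\frac1{\mu K})N$ frequencies.
\end{proof}

Since $K\le N/d$, the last term of the cost is within the term $a_m\frac Nd(\log\log N)^{O(1)}$ of \cite[Theorem~2]{HLP}, and the other conclusions are identical. The recovery bound also applies to the original decoder of \cite{HLP}, which is designed to solve every bin with $a\le a_m$ and so satisfies \eqref{eq:good}. In \cite{HLP}, a cost of $O(a_m^2)$ per bin is absorbed by supposing that root finding dominates. Lemma~\ref{lem:cost} needs no such restriction on $a_m$.

The calculation in \cite{HLP} treats the frequencies as active independently with probability $K/N$. In that model $\Pr[A\subseteq S]=(\mu d)^{-|A|}$, so the recovery bound holds unchanged. The signal then need not be $K$-sparse, but the proof of Lemma~\ref{lem:cost} applies to every outcome with $O(K)$ non-zero frequencies. For fixed $a_m$, the cost bound of \cite{HLP} holds for all outcomes, since each bin costs $O(1)$ if $a_m\le4$ and $O(J)=O(\log B+\log\log N)$ otherwise.

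\section{Conclusions}\label{sec:concl}
We have reproved the main guarantee of sFFT-DT with no general-purpose root finder. A single walk around the unit circle decodes every bin that is neither overfull nor tightly clustered, and one union bound handles both exceptions with the original constant. The only outside facts used are the cost of FFT, the basic properties of Euclid's algorithm, and, for $a_m\le4$, the solution of equations by radicals.

\end{document}
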